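\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\non}{{\sim}}
\newcommand{\sneg}{\mathit{sneg}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\up}{^{\uparrow}}

\begin{document}

\title{Which Defeasible Logics are Coherent?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Maher proved that well-behaved defeasible logics are coherent.
We extend this theorem to the \emph{tenable} logics, whose inference rules may be unstable, and we prove a converse: among logics that consult a proof only through membership tests, a logic is coherent if and only if it is equivalent to a tenable logic.
The sufficient condition also applies to proofs with failure by looping.
When applicability conditions are first-order with counting, some tenable logic is equivalent to no well-behaved logic, and some well-behaved logic is equivalent to no stratified $P$-disciplined logic.
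The last result answers a question of Maher.
\end{abstract}

\section{Introduction}

A defeasible logic \cite{Nute} reports its failures as well as its successes.
The conclusion $+d\,q$ says that the literal $q$ has been proved, and $-d\,q$ says that every attempt to prove it must fail.
The logic is \emph{coherent} if it never reports both.

Coherence was first established for individual logics (see, for example, \cite{Billington}).
Antoniou et al.\ \cite{flexf} introduced the Principle of Strong Negation, which derives the rule for $-d$ from the rule for $+d$.
They showed that a logic defined by a metaprogram is coherent under any consistent semantics of logic programs, including the well-founded semantics.
The scalable logic of \cite{sdl} later brought in non-membership tests and pre-defined sets of conclusions.
Maher \cite{Maher} formulated a general class of logics with these features, revised the Principle to suit it, and proved that the \emph{well-behaved} members of the class are coherent.
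That theorem is our starting point.

Its chief hypothesis is stability: an inference that has become available must stay available as the proof grows.
An example in \cite{Maher} shows that this hypothesis cannot just be deleted.
But it excludes all logics in which one inference can block another, and many of these are coherent.

We replace stability by a weaker property, \emph{recoverability}, and relax the hypothesis on pre-defined sets.
We call the resulting logics \emph{tenable}.
For logics that consult a proof only through membership tests, we prove the following.
\begin{itemize}
\item
Every tenable logic is coherent (Theorem~\ref{thm:main}).
This remains true when proofs may use failure by looping, provided recoverability holds for those proofs.
A syntactic class containing unstable logics meets the requirement for both kinds of proof.
\item
For ordinary proofs, every coherent logic is equivalent to a tenable one (Theorem~\ref{thm:converse}).
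So, up to equivalence, no coherence theorem can cover more logics.
\item
The gain cannot be obtained by rewriting logics into well-behaved form.
If conditions are first-order with counting, there is a tenable logic whose main consequences are not all derivable in any well-behaved logic, whatever auxiliary tags it uses (Theorem~\ref{thm:strict}).
\end{itemize}
For the third result we determine exactly what well-behaved logics can express (Theorem~\ref{thm:rounds}).
This also settles the question, raised in \cite{Maher}, of whether stability admits anything of interest beyond the $P$-disciplined logics.
Preference for the shallower of two conflicting derivations is expressible in a well-behaved logic, but in no stratified $P$-disciplined logic, even with counting.

Section~\ref{sect:DL} fixes the definitions, and Section~\ref{sect:problems} shows where well-behaviour falls short.
Section~\ref{sect:require} introduces loop steps and recoverability.
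The coherence theorem and its converse are in Section~\ref{sect:tenable}.
Section~\ref{sect:express} compares the classes of logics, and Section~\ref{sect:conc} lists some open questions.

\section{Defeasible Logics} \label{sect:DL}

The framework is that of \cite{Maher}.
A reader who knows it will need only our notation.

\subsection{Theories and Proofs}

A defeasible theory $D=(F,R,>)$ has a finite set $F$ of literals, called facts, a finite set $R$ of rules, and an acyclic relation $>$ on $R$.
A rule $r$ has a finite set $A(r)$ of antecedent literals and a head literal.
It is strict ($\rightarrow$), defeasible ($\Rightarrow$) or a defeater.
We write $\non q$ for the complement of $q$, and $R_{sd}[q]$ for the strict and defeasible rules with head $q$.
The literals of $D$ are its propositions and their negations.

A \emph{logic} has finitely many tags, some \emph{main} and the others auxiliary.
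A \emph{conclusion} is $+d\,q$ (positive) or $-d\,q$ (negative), for a tag $d$ and a literal $q$.
The \emph{opposite} $\bar c$ of a conclusion $c$ is obtained by changing its sign.
A set of conclusions is \emph{coherent} if it contains no pair $c,\bar c$.

Each signed tag has one inference rule, written ``$\pm d\,q$ if $C$''.
A rule that we omit has the condition $\false$.\footnote{%
In \cite{Maher} every logic contains the rules $\pm\Delta$ for strict inference.
These are $P$-disciplined, obey the Principle of Strong Negation and mention no other tag.
They can be kept alongside the rules that we construct, and we do not list them.}
The \emph{applicability condition} $C$ is a first-order formula in negation normal form.
It is built from \emph{pure} atoms, which refer only to $D$ and to numbers, their negations, and \emph{tests} $e\in X$ and $e\notin X$.
Here $e$ is a conclusion, and $X$ is either the current proof $P$ or a \emph{pre-defined set}, that is, a set of conclusions fixed by $D$ in advance.
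Other connectives are used as abbreviations.

We write $C_c(S)$ for the condition of the conclusion $c$, evaluated with $S$ in place of $P$.
If it holds, $c$ is \emph{applicable} at $S$.
An (ordinary) \emph{proof} is a finite sequence of conclusions, each applicable at the set of its predecessors.
We apply set notation to proofs, and call the set of elements of a proof a \emph{proof set}.
Deleting repetitions from a proof leaves a proof.
A \emph{consequence} of $D$ is a conclusion that occurs in some proof.

A logic is \emph{coherent} if, for every $D$, its main consequences form a coherent set.
It is \emph{fully coherent} if this holds for the set of all its consequences.
A logic $M$ \emph{extends} $L$ if, on every theory, each main consequence in $L$ is a main consequence in $M$.
Logics that extend each other are \emph{equivalent}.

\subsection{The Principle of Strong Negation}

The revised strong negation $\sneg$ of \cite{Maher} exchanges $\wedge$ with $\vee$, $\exists$ with $\forall$, and each pure atom with its negation.
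On tests,
\[
\sneg(e\in X) \;=\; (\bar e\in X), \qquad\qquad \sneg(e\notin X) \;=\; (e\in X).
\]
A logic \emph{supports the Principle} if, for each tag $d$, the condition for $-d$ is the strong negation of the condition for $+d$.

A condition is \emph{pos-only} if it has no test $e\notin X$, and \emph{$P$-disciplined} if it has no test $e\notin P$.
A logic is $P$-disciplined if all its conditions are.
Such conditions are monotone in $P$.
Two observations from \cite{Maher} follow directly from the definition: $\sneg(C)$ is always pos-only, and $\sneg(\neg C)=C$ when $C$ is pos-only.

\subsection{Well-behaved Logics}

A logic is \emph{stable} if $C_c(P)$ implies $C_c(Q)$ whenever the proof $P$ is a subsequence of the proof $Q$.
It is \emph{applicability persistent} if this holds whenever $P$ is a prefix of $Q$.

We call a logic \emph{stratified} if its tags can be given levels so that a rule of level $i$
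\begin{itemize}
\item tests $P$ only for conclusions of level at most $i$, and
\item uses as pre-defined sets only \emph{closures} of lower level: for a set $J$ of signed tags of level below $i$, the set of all consequences with a signed tag in $J$.
\end{itemize}
A closure is \emph{even-handed} if $J$ is closed under change of sign.
A logic is \emph{well-behaved} if it is stable and stratified, supports the Principle, and uses only coherent even-handed closures.
(Stratification is a standing assumption in \cite{Maher}.)
The main theorem of \cite{Maher} states that these logics are coherent.

\section{Problems} \label{sect:problems}

The first problem is that stability rules out harmless choices.

\begin{example} \label{ex:default}
The following rule applies the rules of a theory in the manner of normal defaults \cite{Default}.
\[
+d\,q \ \text{ if }\ \bigl(q\in F \,\vee\, \exists r\in R_{sd}[q]\ \forall a\in A(r)\ {+d\,a}\in P\bigr)
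\wedge \bigl({+d\,\non q}\notin P \,\vee\, {+d\,q}\in P\bigr)
\]
Let $-d$ be given by the Principle.
For the theory with rules $\Rightarrow p$ and $\Rightarrow\neg p$, the conclusion $+d\,p$ is applicable at the empty proof but not after $+d\,\neg p$.
So the logic is unstable.
We will see that it is nonetheless coherent.
\end{example}

The second problem concerns well-founded defeasible logics \cite{MG,MN}, which are set aside in \cite{Maher}.
They infer $-d\,q$ when every attempt to prove $+d\,q$ fails or runs into a loop.
Well-behaviour does not guarantee coherence once such inferences are added.

\begin{example} \label{ex:loop}
The following rules support the Principle.
\[
\begin{array}{l@{\qquad\qquad}l}
+t\,q \ \text{ if }\ {+t\,q}\in P & -t\,q \ \text{ if }\ {-t\,q}\in P\\
+d\,q \ \text{ if }\ {-t\,q}\notin P & -d\,q \ \text{ if }\ {-t\,q}\in P
\end{array}
\]
No ordinary proof contains the tag $t$, so the logic is well-behaved.
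But $+t\,q$ depends on itself, and failure by looping yields $-t\,q$ and then $-d\,q$.
Meanwhile $+d\,q$ can be inferred from the empty proof.
\end{example}

The third problem is that all pre-defined sets must be known to be coherent beforehand.
This is an obstacle when a logic refers to its own consequences, since their coherence is the very thing to be proved.

\section{What does coherence require?} \label{sect:require}

We first add failure by looping to the framework.
We then isolate what strong negation guarantees, and what must be asked of the positive rules.

\subsection{Failure by Looping}

Let $C\up$ be the result of replacing every test $e\notin P$ in $C$ by $\true$.

\begin{definition}
A \emph{loop step} appends to a proof $Q$ a non-empty set $N$ of negative conclusions such that $\sneg(C_c\up)(Q\cup N)$ holds for every $\bar c\in N$.
A \emph{looping proof} is a finite sequence of ordinary steps and loop steps.
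\end{definition}

Thus the members of $N$ may justify one another.
This is the idea of an unfounded set \cite{VRS}, which was brought to defeasible logic in \cite{MG}.
For $P$-disciplined conditions, $C\up=C$.
For other conditions the replacement matters.
The rule ``$+d\,q$ if ${+d\,q}\notin P\vee{+d\,q}\in P$'' is always applicable, yet its strong negation holds at $\{+d\,q,-d\,q\}$.

\subsection{What Strong Negation Excludes}

A condition \emph{relies on} a pre-defined set $X$ if it contains a test $e\in X$.
Tests $e\notin X$ do not count.
The next lemma refines the structural induction in \cite{Maher}, by evaluating a condition and its strong negation at different sets.

\begin{lemma} \label{lem:exclude}
Suppose that $C$ relies only on coherent pre-defined sets, and let $S$ and $T$ be sets of conclusions.
\begin{enumerate}
\item If $S$ is coherent and $T\subseteq S$, then $C(S)$ and $\sneg(C)(T)$ do not both hold.
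\item If no member of $S$ has its opposite in $T$, then $C(S)$ and $\sneg(C\up)(T)$ do not both hold.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $C$, for all values of its free variables.

If $C$ is a pure atom, the negation of one, or $e\notin X$ with $X$ pre-defined, then the two formulas are complementary.
If $C$ is $e\in X$ with $X$ pre-defined, they say that $e,\bar e\in X$, and $X$ is coherent.
If $C$ is $e\in P$, they say that $e\in S$ and $\bar e\in T$, which either hypothesis excludes.
If $C$ is $e\notin P$, then in part~1 they say that $e\in T\setminus S$, and in part~2 the second formula is $\false$.

If $C$ is a disjunction or an existential formula, the second formula is the corresponding conjunction or universal formula.
Apply the induction hypothesis to a disjunct or instance that makes $C(S)$ true.
If $C$ is a conjunction or a universal formula, apply it to a disjunct or instance that makes the second formula true.
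\qed
\end{proof}

\subsection{Recoverability}

\begin{definition} \label{def:rec}
A logic is \emph{recoverable} if the following holds for every theory, every positive conclusion $c$, and all proofs $P$ and $Q$:
\begin{center}
if $C_c(P)$ holds and $P\cup Q$ is coherent,\\
then $C_c(S)$ holds for some coherent set $S\supseteq Q$.
\end{center}
\end{definition}

The inference of $c$ may be unavailable at $Q$, and at every continuation of $Q$, because $S$ need not be a proof set.
The definition can be read with ordinary proofs or with looping proofs.
We mean ordinary proofs unless we say otherwise.

Stable logics are recoverable.
We prove this from applicability persistence, by the familiar diamond argument for persistent systems \cite{Keller}.

\begin{proposition} \label{prop:union}
Let $P$ and $Q$ be proofs in an applicability persistent logic.
Then $P\cup Q$ is a proof set, and $C_c(P)$ implies $C_c(P\cup Q)$ for every $c$.
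Hence the logic is stable and recoverable.
\end{proposition}
\begin{proof}
Let $P=a_1;\ldots;a_m$ and $Q=b_1;\ldots;b_n$, and put $U_{i,j}=\{a_1,\ldots,a_i,b_1,\ldots,b_j\}$.
We show by induction on $i+j$ that $U_{i,j}$ is a proof set at which $a_{i+1}$ (if $i<m$) and $b_{j+1}$ (if $j<n$) are applicable.

The set $U_{0,0}$ is empty.
Any other $U_{i,j}$ arises by appending an applicable conclusion to $U_{i-1,j}$ or $U_{i,j-1}$, so it is a proof set.
The conclusion $a_{i+1}$ is applicable at $U_{i,0}$ because $P$ is a proof.
For $j>0$ it is applicable at $U_{i,j-1}$, and by persistence it remains so when $b_j$ is appended.
The argument for $b_{j+1}$ is symmetric.

If $C_c(P)$ holds, this claim for the proofs $P;c$ and $Q$ gives $C_c(P\cup Q)$.
Stability is the case $P\subseteq Q$.
For recoverability, take $S=P\cup Q$.
\qed
\end{proof}

In particular, a logic is stable exactly when its conditions are monotone on proof sets.

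\section{Tenable Defeasible Logics} \label{sect:tenable}

\begin{definition}
A logic is \emph{tenable} if it is recoverable, it supports the Principle, and its positive rules rely only on coherent pre-defined sets.
\end{definition}

By Proposition~\ref{prop:union}, well-behaved logics are tenable.
The following theorem therefore contains the theorem of \cite{Maher}.\footnote{%
Some examples in \cite{Maher} have atoms that inspect positions or multiplicities in $P$.
To cover these, read $S$ in Definition~\ref{def:rec} as a sequence, and require also that $C_{\bar c}(Q)$ implies $C_{\bar c}(S)$.
Stable logics qualify, with $S=P;Q$.
The argument for ordinary proofs then goes through, using Lemma~\ref{lem:exclude}(1) with $T=S$.}

\begin{theorem} \label{thm:main}
Every tenable logic is fully coherent.
The same holds when tenability and consequence are both defined with looping proofs.
\end{theorem}
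\begin{proof}
Suppose not.
Then some theory has proofs $P$ and $Q$ such that $P\cup Q$ is incoherent.
Choose them so that neither can be replaced by a proper prefix.
Call a proof \emph{early} if it is a proper prefix of $P$ or of $Q$.
Every step of $P$ or $Q$ is taken from an early proof, and by the choice of $P$ and $Q$ the union of any two early proofs is coherent.

Let $c$ be positive, with $c,\bar c\in P\cup Q$.
Consider a step that introduces $\bar c$, taken from the early proof $Q_0$.

Suppose that it is an ordinary step.
By the Principle, $\sneg(C_c)(Q_0)$ holds.
Loop steps introduce only negative conclusions, so $C_c(P_0)$ holds for some early proof $P_0$.
Since $P_0\cup Q_0$ is coherent, recoverability gives a coherent $S\supseteq Q_0$ satisfying $C_c(S)$.
This contradicts Lemma~\ref{lem:exclude}(1).

Suppose instead that it is a loop step, appending $N$.
One of $P$ and $Q$ contains a positive conclusion whose opposite is in $N$.
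Let $e$ be the first such conclusion in that proof, and let $P_0$ be the early proof that precedes it.
Then $C_e(P_0)$ and $\sneg(C_e\up)(Q_0\cup N)$ both hold.
No member of $P_0$ has its opposite in $Q_0$, because both proofs are early.
None has its opposite in $N$, by the choice of $e$.
This contradicts Lemma~\ref{lem:exclude}(2).
\qed
\end{proof}

The argument needs only that proofs are well-ordered, so it applies equally to infinite theories and transfinite proofs.
Recoverability cannot be omitted.
The rule ``$+d\,q$ if ${+d\,\non q}\notin P$'' from \cite{Maher} is not recoverable, and under the Principle both $+d\,q$ and $+d\,\non q;\,-d\,q$ are proofs.

Recoverability can be ensured syntactically.
Call the condition for a positive conclusion $c$ \emph{latched} if it has the form
\[
A\wedge(B\vee c\in P),
\]
where $A$ is $P$-disciplined and $B$ is arbitrary.

\begin{proposition} \label{prop:latched}
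Suppose that a logic supports the Principle, and that each positive rule is $P$-disciplined or latched and relies only on coherent pre-defined sets.
Then the logic is tenable, and so fully coherent, for both ordinary and looping proofs.
\end{proposition}
\begin{proof}
Suppose that $C_c(P)$ holds and that $U=P\cup Q$ is coherent.
If $C_c$ is $P$-disciplined, take $S=U$.
If it is latched, take $S=U\cup\{c\}$.
Then $C_c(S)$ holds because $A$ is monotone, and we need only show that $\bar c\notin U$.

Suppose $\bar c\in U$.
Then $c\notin P$, so $(A\wedge B)(P)$ holds.
Take one of $P$ and $Q$ that contains $\bar c$, and consider the first step in it that introduces $\bar c$.
We have
\[
\sneg(C_c)=\sneg(A)\vee(\sneg(B)\wedge\bar c\in P).
\]
If the step is ordinary then $\bar c$ is not yet present, so $\sneg(A)$ holds before the step.
If it is a loop step then $\sneg(A)$ or $\sneg(B\up)$ holds after it.
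In both cases $\sneg((A\wedge B)\up)(T)$ holds for some $T\subseteq U$.
As $U$ is coherent, this contradicts Lemma~\ref{lem:exclude}(2).
\qed
\end{proof}

This covers Example~\ref{ex:default}, with or without loop steps.
It also permits self-reference.
If the positive rules mention $X$ only in tests $e\notin X$, the proposition holds for every value of $X$.
So if $X$ equals the set of consequences obtained by using $X$, then $X$ is coherent, and no stratification is needed.

We now prove the converse of Theorem~\ref{thm:main}.
From here on, all proofs in a logic are ordinary.

\begin{theorem} \label{thm:converse}
\begin{enumerate}
\item
Let $L$ be a logic whose negative rules are pos-only and whose positive rules rely only on coherent pre-defined sets.
Then $L$ is fully coherent iff some tenable logic has the same tags and the same repetition-free proofs as $L$.
\item
An arbitrary logic $L$ is coherent iff it is equivalent to a tenable logic.
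\end{enumerate}
In both parts the tenable logic is obtained from $L$ effectively.
It is stable if $L$ is, and it has no pre-defined sets if $L$ has none.
\end{theorem}
\begin{proof}
In each part, the ``if'' direction follows from Theorem~\ref{thm:main}.

1.
Let $L$ be fully coherent, and let $c$ be $+d\,q$.
Obtain $H_c$ from $C_{\bar c}$ by replacing each test ${+d\,p}\in P$ with ${+d\,p}\in P\wedge p\neq q$.
Then $H_c$ is pos-only, and $H_c(S)$ is equivalent to $C_{\bar c}(S\setminus\{c\})$.
Define $L'$ by
\begin{align*}
C'_c &= (C_c\vee c\in P)\wedge\neg H_c,\\
C'_{\bar c} &= \sneg(C'_c) = (\sneg(C_c)\wedge\bar c\in P)\vee H_c.
\end{align*}
This logic supports the Principle.
Since $\neg H_c$ has only non-membership tests, its positive rules rely on no further pre-defined sets.

Let $Q$ be a proof in $L$.
By monotonicity, $H_c(Q)$ implies $C_{\bar c}(Q)$.
Conversely, if $C_{\bar c}(Q)$ holds then $\bar c$ is a consequence, so $c\notin Q$ and $H_c(Q)$ holds.
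Thus $H_c(Q)$ is equivalent to $C_{\bar c}(Q)$, and therefore
\begin{equation} \label{eq:H}
\text{if $c$ is a consequence in $L$, then $H_c(Q)$ is false.}
\end{equation}
If $C_c(Q)$ holds or $c\in Q$, then $c$ is a consequence.
By (\ref{eq:H}),
\begin{equation} \label{eq:C}
C'_c(Q) \quad\text{iff}\quad C_c(Q) \text{ or } c\in Q.
\end{equation}
Also, when $\bar c\notin Q$, the conditions $C'_{\bar c}$, $H_c$ and $C_{\bar c}$ agree at $Q$.
So the two logics allow the same new conclusions at $Q$.
By induction on length they have the same repetition-free proofs, and hence the same proof sets.

For recoverability, let $P$ and $Q$ be proofs such that $C'_c(P)$ holds.
Then $c$ is a consequence, so $S=Q\cup\{c\}$ consists of consequences and is coherent.
Now $H_c(S)$ is equivalent to $H_c(Q)$, which is false by (\ref{eq:H}).
Hence $C'_c(S)$ holds, and $L'$ is tenable.

If $L$ is stable, then $C'_c$ is monotone on proof sets by (\ref{eq:C}), and $C'_{\bar c}$ is pos-only.
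So $L'$ is stable.

2.
Let $L$ be coherent.
Introduce a new auxiliary tag for each \emph{signed} tag of $L$, so that every conclusion $c$ of $L$ has a positive copy $\hat c$.
The condition for $\hat c$ is $C_c$, with every tested conclusion and every member of a pre-defined set replaced by its copy.
The negative rules for the new tags have the condition $\false$.
Keep the main tags of $L$, and give each main conclusion $c$ the rule ``$c$ if $\hat c\in P$''.

The copies occurring in proofs of the new logic form exactly the copies of proofs in $L$.
So the new logic is equivalent to $L$, is fully coherent, and is stable if $L$ is.
Its negative rules are pos-only.
Its pre-defined sets are coherent because they contain only positive conclusions.
Now apply part~1.
\qed
\end{proof}

Negative rules given by the Principle are always pos-only, as part~1 requires.

Like stability, recoverability is a semantic property.
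This is unavoidable in any criterion that includes all the well-behaved logics.

\begin{proposition}
No recursively enumerable class of coherent logics contains every well-behaved logic.
\end{proposition}
\begin{proof}
A theory determines a directed graph on its facts, with an edge from $a$ to $b$ when some rule has $a$ as an antecedent and $b$ as its head.
Every finite graph arises in this way.
Given a first-order sentence $\varphi$ about graphs, let the pure formula $\varphi^*$ say that this graph is non-empty and satisfies $\varphi$.
Consider the rule ``$+d\,q$ if $\varphi^*\wedge{+d\,q}\notin P$'' and its strong negation ``$-d\,q$ if $\neg\varphi^*\vee{+d\,q}\in P$''.

If $\varphi$ has no finite model, both conditions are constant and the logic is well-behaved.
Otherwise $+d\,q;\,-d\,q$ is a proof from some theory.
A class as in the statement would thus enumerate the sentences with no finite model, contrary to Trakhtenbrot's theorem \cite[Chapter~9]{LibkinBook}.
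\qed
\end{proof}

\section{How much has been gained?} \label{sect:express}

It is conceivable that auxiliary tags could turn every coherent logic into a well-behaved one.
To show that they cannot, we first characterize the consequences of well-behaved logics.

\subsection{Inference in Rounds}

Any logic $K$ can be run in \emph{rounds}, with all applicable inferences made at once:
\[
S_0=\emptyset,\qquad S_{k+1}=S_k\cup\{c \mid C_c(S_k)\}.
\]
The union of these sets is the \emph{limit} of $K$ on $D$.
This is an inflationary induction \cite{GS}, with one unary relation for each signed tag.
When $K$ is unstable, its limit can differ from its set of consequences.

\begin{theorem} \label{thm:rounds}
Let $\Gamma$ assign a set of conclusions to each theory.
The following are equivalent.
\begin{enumerate}
\item $\Gamma$ gives the main consequences of a well-behaved logic.
\item Every $\Gamma(D)$ is coherent, and $\Gamma$ gives the main conclusions in the limit of a logic without pre-defined sets.
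\item $\Gamma$ gives the main consequences of a well-behaved logic without pre-defined sets.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly 3 implies 1.
Below, quantification over conclusions abbreviates a finite conjunction over signed tags and a quantifier over literals.

$1\Rightarrow2$.
Let $L$ be well-behaved.
It is coherent by Theorem~\ref{thm:main}.
We define conditions $K_c$ by recursion on the level $i$ of $c$:
\[
K_c \;=\; \tilde C_c\ \wedge\ \forall e \text{ of level below } i\ (K_e\rightarrow e\in P).
\]
Here $\tilde C_c$ is $C_c$ with membership in a closure replaced by membership in $P$, or by $\false$ if the signed tag does not belong to that closure.

We show by induction on $i$ that the limit of $K$ agrees with the consequences in $L$ up to level $i$.
Let $Z$ be the set of consequences of level below $i$.
Deleting the conclusions above a given level from a proof leaves a proof, so $Z$ is a proof set by Proposition~\ref{prop:union}.
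In the rounds of $K$, the levels below $i$ evolve independently of the rest, and by the induction hypothesis their limit is $Z$.
The second conjunct of $K_c$ holds exactly when they have reached that limit.
From then on, $K_c$ agrees with $C_c$ for $c$ of level $i$.

By Proposition~\ref{prop:union}, adding any set of applicable conclusions to a proof set gives a proof set.
So the part $Z'$ of the limit up to level $i$ is a proof set, and it is closed under the rules of $L$ up to that level.
Conditions are monotone on proof sets.
Hence, by induction on length, $Z'$ contains every proof that stays within these levels.

$2\Rightarrow3$.
Let $K$ be the given logic, with conditions $C_c$ and rounds $S_k$.
We force proofs to respect the rounds, as a synchronizer does in distributed computing \cite{Awerbuch}.
Using new auxiliary tags, give each conclusion $c$ of $K$ two positive copies $c'$ and $c''$.
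For the current proof $P$, write
\[
U=\{c \mid c\in P\},\qquad V=\{c \mid c'\in P\},\qquad W=\{c \mid c''\in P\},
\]
where $c$, like $e$ below, ranges over the conclusions of $K$.
Let $L$ have the rules
\[
\begin{array}{l@{\ \text{ if }\ }l}
c'' & c''\in P\ \vee\ \bigl(U=V\wedge C_c(U)\bigr),\\[2pt]
c'  & c'\in P\ \vee\ \bigl(c\in W\wedge\forall e\,(C_e(U)\rightarrow e\in W)\bigr),\\[2pt]
c   & c\in P\ \vee\ \bigl(c\in V\wedge V=W\bigr).
\end{array}
\]
These are applicability conditions, since $C_c(U)$ is just $C_c(P)$ and the set equalities are first-order in tests on $P$.

Let $E_k=S_{k+1}\setminus S_k$.
For those $k$ with $E_k\neq\emptyset$, form the sequence of \emph{layers}
\[
E_0'',\ E_0',\ E_0,\ E_1'',\ E_1',\ E_1,\ \ldots
\]
Suppose that $P$ consists of an initial segment of the layers together with a proper subset, possibly empty, of the next layer.
We claim that the new conclusions applicable at $P$ are exactly the remaining members of that layer.
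There are three cases.
\begin{itemize}
\item
$U=V=S_k\subseteq W\subsetneq S_{k+1}$.
The first rule yields $c''$ for $c\in S_{k+1}\setminus W$.
Any such $c$ blocks the second rule.
The third yields nothing new, since $U=V$.
\item
$U=S_k\subseteq V\subsetneq W=S_{k+1}$.
The first rule yields nothing new, since $C_c(U)$ implies $c\in W$.
The second yields $c'$ for $c\in W\setminus V$.
The third is blocked, since $V\neq W$.
\item
$S_k\subseteq U\subsetneq V=W=S_{k+1}$.
The first rule is blocked, since $U\neq V$.
The second yields nothing new.
The third yields the members of $V\setminus U$.
\end{itemize}
When all layers are complete, $U=V=W$ is the limit and nothing new is applicable.

By induction, every proof has one of these forms.
The conclusions applicable at a proof, old and new, are thus all layers up to and including the first incomplete one, or all layers if none is incomplete.
This set grows with the proof, so $L$ is stable.
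Its main consequences are given by $\Gamma$, so it is coherent.
By Theorem~\ref{thm:converse}(2), it is equivalent to a stable tenable logic without pre-defined sets, and such a logic is well-behaved.
\qed
\end{proof}

One consequence is an effective normal form for well-behaved logics.

\begin{corollary}
There is an algorithm that transforms every stratified logic $L$ into a well-behaved logic, which is equivalent to $L$ whenever $L$ is stable and coherent.
\end{corollary}
\begin{proof}
Construct $K$ as in $1\Rightarrow2$.
Replace the condition $K_c$ of each main conclusion by $K_c\wedge\neg K_{\bar c}\wedge\bar c\notin P$.
Now $c$ and $\bar c$ cannot enter the limit, either together or in succession, so the construction in $2\Rightarrow3$ gives a well-behaved logic.

Suppose that $L$ is stable and coherent.
The limit of $K$ is the set of consequences in $L$, since that argument used only stability and stratification.
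For main $c$, it follows that $K_c(S_k)$ implies both $\neg K_{\bar c}(S_k)$ and $\bar c\notin S_k$.
So the replacement changes no round.
\qed
\end{proof}

\subsection{Separating the Classes}

The terms allowed in conditions are deliberately left open in \cite{Maher}.
To prove inexpressibility we must fix them.
Regard $D$ as a finite structure whose elements are its literals and rules.
It has relations for facts, unnegated literals, the three kinds of rule, complementation, heads, antecedents and $>$.
In the \emph{counting language}, conditions may quantify over elements and over natural numbers.
Pure formulas may use the relations of $D$, equality, counting terms $|\{x \mid \varphi\}|$ with $\varphi$ pure, and arbitrary relations on numbers.
This includes the comparisons of sets and cardinalities used as examples in \cite{Maher}.

Two elements of a structure are adjacent if they occur together in a tuple of some relation.
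The \emph{$r$-neighbourhood} of a tuple is the substructure on the elements within distance $r$ of it, with the tuple distinguished.
We use the locality of counting logics \cite{Libkin}; see also \cite[Chapters 4 and 8]{LibkinBook}.

\begin{lemma}[Locality] \label{lem:local}
Let $\theta(\vec x,\vec n)$ be a formula of first-order logic with counting terms and arbitrary numerical relations, over a finite relational signature, where $\vec n$ lists its free number variables.
There is an $r$ with the following property.
Suppose that finite structures $\mathcal A$ and $\mathcal B$ have equally many elements with each isomorphism type of $r$-neighbourhood, and that $\vec a$ in $\mathcal A$ and $\vec b$ in $\mathcal B$ have isomorphic $r$-neighbourhoods.
Then, for all values of $\vec n$, $\mathcal A\models\theta(\vec a,\vec n)$ iff $\mathcal B\models\theta(\vec b,\vec n)$.
\end{lemma}

We write MSO for monadic second-order logic.

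\begin{lemma} \label{lem:mso}
Let $M$ be a stratified $P$-disciplined logic in the counting language.
There is an $m$ such that, for every theory $D$ of degree at most $3$ and every signed tag $\sigma$, the set of literals $q$ for which $\sigma q$ is a consequence is defined in $D$ by an MSO formula of quantifier rank at most $m$.
The formula may depend on $D$.
\end{lemma}
\begin{proof}
Here ``bounded'' means bounded in terms of $M$ alone.
Fix $D$, a pure atom, and values for its number variables.
By Lemma~\ref{lem:local} with $\mathcal A=\mathcal B=D$, the truth of the atom depends only on the $r$-neighbourhood of its remaining arguments.
These neighbourhoods have bounded size.
So on $D$ the atom is equivalent to a first-order formula of bounded rank, without counting.

Now proceed outwards through a condition, treating tests as unary predicates.
A quantifier over numbers becomes a conjunction or disjunction of first-order formulas of bounded rank, with a fixed finite list of free variables.
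There are only finitely many such formulas up to equivalence.
Hence every condition is equivalent on $D$, under all interpretations of the tests, to a first-order formula of bounded rank.

The conditions are monotone in $P$.
So the consequences of level $i$ form the least set closed under the rules of that level, when the lower tags are interpreted by their consequences.
MSO expresses that a conclusion belongs to every such closed set, using one set variable for each signed tag.
Substituting the definitions for the lower levels gives the result, by induction on $i$.
\qed
\end{proof}

\begin{theorem} \label{thm:strict}
Among logics in the counting language:
\begin{enumerate}
\item there is a tenable logic that no well-behaved logic extends;
\item there is a well-behaved logic that no coherent stratified $P$-disciplined logic extends.
\end{enumerate}
The two witnesses use neither counting nor pre-defined sets.
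\end{theorem}
\begin{proof}
1.
Let $G_D$ be the undirected graph on the literals of $D$ that joins each literal to its complement, and the head of each rule to its antecedents.
Say that $q$ is \emph{marked} if ${+s\,q}\in P$, where $s$ is an auxiliary tag.
Take $d$ as the main tag, with the rules
\begin{center}
\begin{tabular}{l@{\ \ if\ \ }l}
$+s\,q$ & no literal is marked, or a neighbour of $q$ in $G_D$ is marked;\\
$+d\,q$ & every literal is marked;\\
$-d\,q$ & some but not all literals are marked, and no edge leaves the marked set.
\end{tabular}
\end{center}
In any proof the marked literals lie in one component of $G_D$, and any one component can be marked completely.
So $+d\,q$ is a consequence iff $G_D$ is connected, and $-d\,q$ is a consequence iff it is not.
The logic is coherent, and by Theorem~\ref{thm:converse} it is equivalent to a tenable logic.

Suppose that a well-behaved logic $M$ extends it.
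Let $K$ compute the main consequences of $M$ in rounds, as in Theorem~\ref{thm:rounds}.
The conditions of $K$ are counting formulas over $D$, expanded by a unary predicate for each signed tag.
Choose $r$ to satisfy Lemma~\ref{lem:local} for all of them, and let $n>r+1$.
We use the classical pair of structures for connectivity.
Let $D_1$ be a cycle of $2n$ rules $p_i\Rightarrow p_{i+1}$, and let $D_2$ be two disjoint cycles of $n$ rules each.

We claim that whether $\sigma q\in S_k$ depends only on $k$, on the signed tag $\sigma$ and on whether $q$ is negated, and that it is the same in $D_1$ and $D_2$.
This is clear for $k=0$.
Suppose it holds for $k$, and expand both theories by $S_k$.
Across the two structures, all propositions have isomorphic $r$-neighbourhoods.
So do all negated propositions, and so do all rules.
Each structure has $2n$ elements of each kind, and Lemma~\ref{lem:local} gives the claim for $k+1$.

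Now $M$ derives $+d\,q$ from $D_1$ and $-d\,q$ from $D_2$, for all $q$.
By the claim it derives both from $D_1$, which contradicts Theorem~\ref{thm:main}.

2.
Run the following rules in rounds, with $d$ as the main tag.
\[
\begin{array}{l@{\ \text{ if }\ }l}
+\rho\,q & q\in F\ \vee\ \exists r\in R_{sd}[q]\ \forall a\in A(r)\ {+\rho\,a}\in P\\
+d\,q & {+\rho\,q}\in P\ \wedge\ {+\rho\,\non q}\notin P\\
-d\,q & {+\rho\,\non q}\in P\ \wedge\ {+\rho\,q}\notin P
\end{array}
\]
Let $h(q)$ be the round in which $+\rho\,q$ first appears, or $\infty$ if there is none.
This is the least height of a derivation of $q$, ignoring conflicts.
The limit contains $+d\,q$ iff $h(q)<h(\non q)$, and it contains $-d\,q$ iff $h(\non q)<h(q)$.
It is therefore coherent, and Theorem~\ref{thm:rounds} provides a well-behaved logic with exactly these main consequences.

Suppose that a stratified $P$-disciplined logic $M$ extends that logic, and take $m$ from Lemma~\ref{lem:mso}.
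Let $T_n$ be the chain with fact $x_0$ and rules $x_i\Rightarrow x_{i+1}$ for $i<n$, with its end $x_n$ distinguished.
There are finitely many MSO formulas of rank at most $m$ in one free variable, up to equivalence.
So there are $a<b$ such that $T_a$ and $T_b$ agree on all of them.

Let $D(i,j,k,l)$ consist of disjoint copies of $T_i,T_j,T_k,T_l$, with ends $y_1,y_2,y_3,y_4$, together with the rules
\[
y_1\Rightarrow p,\qquad y_2\Rightarrow\neg p,\qquad y_3\Rightarrow p',\qquad y_4\Rightarrow\neg p'.
\]
This theory has degree at most $3$.
The duplicator wins the $m$-round MSO game \cite[Chapter~7]{LibkinBook} on $(D(a,b,b,a),p)$ and $(D(b,a,a,b),p)$.
She plays a winning strategy on each of the four pairs of chains, and copies moves on the remaining elements.
This suffices because a chain is attached to the remainder only at its end.

Put $D=D(a,b,b,a)$.
The second structure in the game is isomorphic to $(D,p')$.
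Hence $p$ and $p'$ satisfy the same MSO formulas of rank at most $m$ in $D$.
Since $a<b$, the logic $M$ derives $+d\,p$ and $-d\,p'$ from $D$.
By Lemma~\ref{lem:mso} it also derives $+d\,p'$, so it is incoherent.
\qed
\end{proof}

It is known that inflationary or synchronous computation can compare lengths and thereby escape MSO \cite{DGK,Kuusisto}.
What part~2 adds is that a \emph{stable} logic can make the comparison, although its inferences may be drawn in any order.
By contrast, Reiter \cite{Reiter} shows that quasi-acyclic distributed automata whose results do not depend on timing have only the power of modal least fixed points.
Those automata see only their neighbours, whereas our synchronizer tests the whole proof.
Our argument also uses the fact that tags are attached to single literals.
With relations of unrestricted arity, inflationary and least fixed-point logics are equally expressive on finite structures \cite{GS}.

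\section{Conclusion} \label{sect:conc}

Recoverability can take the place of stability in the coherence theorem of \cite{Maher}, and only those pre-defined sets on which the positive rules rely need be coherent.
For logics that consult ordinary proofs through membership tests, the resulting class contains every coherent logic up to equivalence.
In the counting language, the coherent stratified $P$-disciplined logics, the well-behaved logics and the tenable logics are successively more expressive.

Theorem~\ref{thm:converse} shows that tenability loses nothing, but it does not provide a test for coherence.
A designer of logics can use Proposition~\ref{prop:latched}, whose restriction on the form of rules is checked by inspection.
Several questions remain:
\begin{itemize}
\item whether the coherent logics, like the well-behaved ones, have an effective normal form;
\item whether the looping consequences of a $P$-disciplined logic that supports the Principle, without pre-defined sets, are always the ordinary main consequences of some well-behaved logic;
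\item whether consistency, which concerns $+d\,q$ and $+d\,\non q$, has a comparable characterization.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{flexf}
Antoniou, G., Billington, D., Governatori, G., Maher, M.J.:
A flexible framework for defeasible logics.
In: Proc.\ AAAI (2000). arXiv:cs/0003013

\bibitem{Awerbuch}
Awerbuch, B.:
Complexity of network synchronization.
J. ACM \textbf{32}(4) (1985)

\bibitem{Billington}
Billington, D.:
Defeasible logic is stable.
J. Logic and Computation \textbf{3}(4) (1993)

\bibitem{DGK}
Dawar, A., Gr\"adel, E., Kreutzer, S.:
Inflationary fixed points in modal logic.
ACM Trans.\ Computational Logic \textbf{5}(2) (2004)

\bibitem{GS}
Gurevich, Y., Shelah, S.:
Fixed-point extensions of first-order logic.
Annals of Pure and Applied Logic \textbf{32} (1986)

\bibitem{Keller}
Keller, R.M.:
A fundamental theorem of asynchronous parallel computation.
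In: Parallel Processing. LNCS, vol.~24. Springer (1975)

\bibitem{Kuusisto}
Kuusisto, A.:
Modal logic and distributed message passing automata.
In: Proc.\ CSL (2013)

\bibitem{Libkin}
Libkin, L.:
Logics with counting and local properties.
ACM Trans.\ Computational Logic \textbf{1}(1) (2000)

\bibitem{LibkinBook}
Libkin, L.:
Elements of Finite Model Theory.
Springer (2004)

\bibitem{Maher}
Maher, M.J.:
Which are the true defeasible logics?
arXiv preprint (May 2024)

\bibitem{MG}
Maher, M.J., Governatori, G.:
A semantic decomposition of defeasible logics.
In: Proc.\ AAAI (1999)

\bibitem{sdl}
Maher, M.J., Tachmazidis, I., Antoniou, G., Wade, S., Cheng, L.:
Rethinking defeasible reasoning: A scalable approach.
Theory and Practice of Logic Programming \textbf{20}(4) (2020). arXiv:2001.00406

\bibitem{MN}
Maier, F., Nute, D.:
Well-founded semantics for defeasible logic.
Synthese \textbf{176}(2) (2010)

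\bibitem{Nute}
Nute, D.:
Defeasible logic.
In: Handbook of Logic in Artificial Intelligence and Logic Programming, vol.~3. Oxford University Press (1994)

\bibitem{Reiter}
Reiter, F.:
Asynchronous distributed automata: A characterization of the modal mu-fragment.
In: Proc.\ ICALP (2017). arXiv:1611.08554

\bibitem{Default}
Reiter, R.:
A logic for default reasoning.
Artificial Intelligence \textbf{13} (1980)

\bibitem{VRS}
Van Gelder, A., Ross, K.A., Schlipf, J.S.:
The well-founded semantics for general logic programs.
J. ACM \textbf{38}(3) (1991)

\end{thebibliography}

\end{document}
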